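# Team Orienteering Is Strictly Harder to Approximate Than Maximum Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*— The generalized team orienteering problem (GTOP) asks for budget-constrained routes of $K$ identical vehicles that collect the largest profit in a network. Xu et al. showed that a greedy algorithm turns an $\alpha$-approximation for one vehicle into a $(1-e^{-\alpha})$-approximation for the team. This gives about $0.39$ for closed tours, and an exact single-vehicle solver would give $1-1/e$, the ratio of maximum coverage. In this article we prove that $1-1/e$ is out of reach. Unless P = NP, no polynomial-time algorithm has ratio $1-1/e-3\times10^{-6}$ in general metrics, where $K$ is part of the input and costs are written in binary. This holds even if all routes are closed tours from one depot, service is free, and each node pays a unit profit once. We also give instances with distinct endpoints on which the greedy analysis is exactly tight for worst-case $\alpha$-approximate routes.**

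***Index Terms*— Multiple vehicle scheduling, team orienteering, hardness of approximation, maximum coverage.**

## I. Introduction

In this article we ask how well the *generalized team orienteering problem (GTOP)* can be approximated. A team of $K$ identical vehicles leaves a depot, each vehicle has a cost budget, and the team seeks the largest profit from the nodes that it serves. Xu *et al.* [1] formulated the problem to model two tasks: **(i)** sending mobile chargers to sensors that are short of energy; and **(ii)** sending unmanned aerial vehicles to photograph a disaster zone. In both tasks a second visit to a node is worth less than the first.

Their main algorithm routes the vehicles one at a time with an $\alpha$-approximation algorithm for the single-vehicle *orienteering problem*. Its ratio $1-e^{-\alpha}$ reflects two losses, one in finding each route and one in the overlap among routes. The second loss alone would leave $1-1/e\approx0.632$. It is natural to ask whether another algorithm could reach that value. The published lower bounds that we know of come from the single-vehicle problem and lie above $0.99$.

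Two obstacles stand in the way of a strong lower bound. First, routes in a metric can be spliced wherever they meet, and identical vehicles cannot be assigned to different families of routes. Hence the sets of a coverage instance cannot simply be drawn as routes. Second, a bound below $1-1/e$ must also use the hardness of routing one vehicle. Placing two hard instances side by side only averages their ratios, so both losses must occur on the same nodes.

The novelty of this article is a construction that makes the two losses compound, with one metric and one budget.

Our contributions are as follows. (1) We show that if the metric traveling salesman problem (TSP) has an NP-hard gap larger than $1+2\mu$, then the GTOP problem is NP-hard to approximate within any constant above $1-e^{\mu-1}/(1+\mu)$. This value is below $1-1/e$ for every $\mu>0$. (2) With the known gap for TSP, we exclude the ratio $1-1/e-3\times10^{-6}$ unless P = NP. Both results concern general metrics, with $K$ in the input and costs in binary, and they hold already for closed tours and unit profits. (3) We show that the analysis in [1] is tight for all $K\ge2$ and $\alpha$, when the endpoints differ and the subroutine may return any $\alpha$-approximate route.

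Section II discusses earlier work and Section III fixes the model. Section IV proves the lower bound, Section V gives the tight example, and Section VI concludes.

## II. Related Work

For metric orienteering, Blum *et al.* [2] obtained the first constant ratio, and Bansal *et al.* [3] improved it to $1/3$. Chekuri *et al.* [4] reached $1/(2+\epsilon)$, and Paul *et al.* [5] reached $1/2$ for closed tours. Zhao and Xiao [6] recently gave a constant ratio for directed graphs. Blum *et al.* also analyzed the greedy algorithm for several paths, and they proved APX-hardness by a reduction from TSP. That reduction is the closest earlier lower bound, and our Lemma 1 is a weighted form of it.

For maximum coverage, the ratio $1-1/e$ is achieved greedily [7], and Feige [8] proved that it is optimal. Barman *et al.* [9] extended his bound to concave profits. Fleischer *et al.* [10] proved a bound of $1-1/e$ for separable assignment, in which every bin has its own constraint. These reductions prescribe the feasible sets directly, which a common metric does not allow.

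We borrow several ideas. The set system of Lemma 2 is built on Feige's partition systems [8], and it hides a real question among random ones as Feige and Kilian do [11]. Cohen-Addad *et al.* [12] showed that random lifts preserve the hardness of coverage, and Lemma 3 is in that spirit. Sorting nodes by the budget that remains on reaching them comes from distance-constrained routing [13], [14]. Rapidly growing scales were used to separate nested resources in the integrality gap for fire containment [15].

## III. Preliminaries

### A. System Model

We use the model of [1]. A network has a set $V$ of nodes, a source $s$, a destination $t$, and symmetric travel costs that satisfy the triangle inequality. Each of $K$ vehicles follows an $s$–$t$ route, whose travel and service costs must total at most $B$. We write $[k]=\{1,\dots,k\}$.

Our instances have no service costs, and their travel costs are shortest-path distances in an auxiliary graph. A route expands to a walk of the same length in that graph, and a walk can be shortcut to a route. We therefore argue about walks.

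### B. Profit Function

The profit of a node is a nondecreasing concave function of the number of vehicles serving it. We need only the case in which a node pays a fixed profit at its first visit and nothing afterwards.

### C. Problem Definition

The GTOP problem is to choose the $K$ routes so as to maximize the total profit. A *unit instance* has $s=t$, no service costs, and profit $1$ for every node served at least once. Unit instances belong to the special case treated in [1, Section V].

### D. Approximation Ratio and Known Results

An algorithm has ratio $\rho$ if it always collects at least $\rho$ times the optimum. We use four known results. A *formula* is an instance of 3SAT.

*Fact 1 (label cover [16], [17], [8]):* For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from formulas to bipartite graphs $(A,A')$, regular on each side, with a function $\pi_{uu'}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi_{uu'}$ sends the label of $u$ to that of $u'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction.

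We say that *TSP has gap $1+2\nu$* if formulas can be mapped in polynomial time to a metric $d$ and a number $b$ as follows. A satisfiable formula gives a tour of length at most $b$, and for an unsatisfiable one every tour has length at least $(1+2\nu)b$. By scaling and rounding, at an arbitrarily small loss in $\nu$, the distances and $b$ can be taken to be polynomially bounded positive integers.

*Fact 2 ([18]):* TSP has every gap smaller than $123/122$.

*Fact 3 (expanders; add loops to the graphs of [19, Lemma 2.1] and take a power):* For every $\eta>0$ there is a degree $\Gamma$ such that a $\Gamma$-regular multigraph on any given number of vertices can be built in polynomial time, whose neighbor-averaging operator has norm at most $\eta$ on functions of mean zero.

*Fact 4 (Azuma's inequality for permutations, see [20]):* Let $F$ depend on the values of independent uniformly random bijections at $M$ prescribed arguments in total. Suppose that exchanging two values of one bijection changes $F$ by at most $2$. Then $\Pr[F\le \mathbb EF-a]\le\exp(-a^2/(8M))$ for $a>0$.

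## IV. Lower Bound for the Generalized Team Orienteering Problem

The basic idea is as follows. The network is a chain of zones of rapidly shrinking size. A vehicle that turns back in some zone has almost no budget to spare in the earlier zones, so it must cross them along prescribed tracks. The tracks encode a coverage instance. In its last zone the vehicle instead solves copies of a TSP instance.

For a satisfiable formula, the TSP tours serve a $\mu$ fraction of a zone and the tracks serve the rest. For an unsatisfiable formula, the tours reach only about a $\mu/(1+\mu)$ fraction, and the tracks behave as if they were placed at random. The fraction left unserved is then about

$$\Big(1-\frac{\mu}{1+\mu}\Big)e^{-(1-\mu)}=\frac{e^{\mu-1}}{1+\mu}>\frac1e .$$

Throughout this section, $\mu\in(0,1)$ is a fixed rational number, TSP has gap $1+2\nu$ for some $\nu>\mu$, and $\epsilon\in(0,1/2)$ is a fixed rational number.

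### A. Building Blocks

We start with the single-vehicle ingredient.

*Lemma 1:* In polynomial time we can either recognize that a formula is unsatisfiable, or construct a metric $d$ on a set of cities with a root $r$, an integer $b$, and polynomially bounded integer weights $p(v)\ge0$ with sum $P\geq1$, such that:

(a) if the formula is satisfiable, some tour of all cities has length at most $b$;

(b) otherwise, for every walk $\Pi$ with arbitrary endpoints, the weight $p(\Pi)$ of the cities on it satisfies

$$p(\Pi)\le \frac{P}{2(1+\mu)}\Big(1+\frac{d(\Pi)}{b}\Big).$$

*Proof:* Take a TSP instance with gap $1+2\nu$. If its minimum spanning tree is longer than $b$, the formula is unsatisfiable. Otherwise glue $\lceil1/(\nu-\mu)\rceil$ copies of the instance at one city $r$, and multiply $b$ by the number of copies. The gap is preserved, and every city is now within $(\nu-\mu)b$ of $r$. Root a minimum spanning tree at $r$. Let $p(v)$ be the length of the parent edge of $v$, with $p(r)=0$. Then $P\le b$.

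For (b), write $p(\Pi)=\beta P$. Join both ends of $\Pi$ to $r$, and add two copies of the parent edge of each city missed by $\Pi$. The result is a connected Eulerian multigraph on all cities, so

$$d(\Pi)+2(\nu-\mu)b+2(1-\beta)P\ge(1+2\nu)b .$$

Since $P\le b$ and $\beta\le1$, we get $b+d(\Pi)\ge2(\beta+\mu)b\ge2\beta(1+\mu)b$. □

We next construct the coverage ingredient. Its ground set is divided into *groups*, and each group is divided into *slots*. In the unsatisfiable case, the sets can avoid neither each other nor any given union of slots. The *measure* of a subset is its share of the ground set.

*Lemma 2:* There are constants $L\ge1/\epsilon$ and $\sigma$ with the following property. From a formula and an integer $P$ in unary, we can construct in polynomial time:

- a ground set $\Omega$, partitioned into $G$ groups, each of which consists of $P$ slots, where all slots have equal size and $\mu G$ is an even integer;
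- families $\mathcal F_1,\dots,\mathcal F_L$, each consisting of pairwise disjoint subsets of $\Omega$ of size $\sigma$.

They satisfy the following.

(a) If the formula is satisfiable, then $\Omega$ is partitioned by $\mu G$ groups together with equally many sets from each family.

(b) Otherwise, let $S$ be a union of slots of measure $\gamma$, and give each set $T$ a value $x_T\in[0,1]$. With the *load* $\lambda=\sum_Tx_T|T|/|\Omega|$, we have

$$\frac1{|\Omega|}\sum_{\omega\notin S}\ \prod_{T\ni\omega}(1-x_T)\ \ge\ (1-\gamma)e^{-\lambda}-\epsilon. \tag{1}$$

*Proof:* The proof has three steps.

**Step 1: one slot per group, sets of any equal size, and error $\epsilon/2$.** We use constants $H,C,\delta,q$, chosen at the end of this step. We require $\mu H$ to be an even integer, and we put $J=(1-\mu)H$.

Take $|\Sigma|$ disjoint copies of the instance of Fact 1, and rename their left labels by the $|\Sigma|$ cyclic shifts. A satisfiable formula then has a satisfying labeling that uses all left labels equally often.

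A *probe* at $u'\in A'$ is a pair $(i,X)$ with $i\in[q]$, $X\in A^q$, and $X_i$ adjacent to $u'$. It *sends* a tuple $a\in\Sigma^q$ to the label $\pi_{X_iu'}(a_i)$. By regularity, all $u'$ have equally many probes, and $X$ is uniform on $A^q$ when $u'$ and its probe are uniform.

There is one group for each pair $(u',f)$ with $f:\Sigma'\to[H]$. Its elements are the $J$-tuples of probes at $u'$. For $j\in[J]$, $X\in A^q$ and $a\in\Sigma^q$, the set $T(j,X,a)$ contains the elements whose $j$th probe has the form $(i,X)$ and sends $a$ into $f^{-1}(j)$. Each set has measure $1/(H|A|^q)$. The sets with the same $(j,a)$ are disjoint and form one family. Thus $L=J|\Sigma|^q$.

For (a), take the set $T(j,X,a)$ for all $j$ and $X$, where $a$ lists the labels of $X$. Each family contributes equally many sets. An element of group $(u',f)$ is covered exactly once if $f$ maps the label of $u'$ into $[J]$, and it is not covered otherwise. The uncovered groups are a $\mu$ fraction of all groups.

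For (b), it suffices to treat $x_T\in\{0,1\}$. Indeed, rounding the $x_T$ independently preserves the left side of (1) and the load in expectation, and $e^{-\lambda}$ is convex. We may also assume $\lambda\le\ln(2/\epsilon)$, as the claim is trivial otherwise.

Let $\mathcal L_j(X)$ be the list of tuples $a$ for which $T(j,X,a)$ is selected. Then $\sum_j\mathbb E_X|\mathcal L_j(X)|=H\lambda$. Empty every list with more than $C$ members. By Markov's inequality, this affects elements of measure at most $H\lambda/C$.

Let $z_j(u',f)$ be the fraction of probes $(i,X)$ at $u'$ that send no member of $\mathcal L_j(X)$ into $f^{-1}(j)$. The uncovered fraction of group $(u',f)$ is $\prod_jz_j(u',f)$. Let $n_j(u')$ be the average of $|\mathcal L_j(X)|$ over the probes at $u'$, and let $\bar n_j$ be its mean over $u'$. We need three estimates.

(i) By Jensen's inequality, $\mathbb E_f z_j\ge(1-1/H)^{n_j(u')}$.

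(ii) $\mathbb E_{u'}\operatorname{Var}_fz_j\le C^2\delta$. To see this, say that two probes at $u'$ *collide* if the images of their lists intersect. Probes that do not collide depend on disjoint values of $f$. So the variance is at most the probability that two independent probes collide. Now label each $u\in A$ by $a_i$, where $(i,X)$ is uniform subject to $X_i=u$ and $a$ is uniform in $\mathcal L_j(X)$. Label each $u'$ by the image of a uniform list member under an independent uniform probe. Use any label when a list is empty. A random edge is satisfied with probability at least $1/C^2$ times the average collision probability. Fact 1 gives the estimate.

(iii) $\operatorname{Var}_{u'}n_j\le C^2/q$. Put $\phi(X)=|\mathcal L_j(X)|$ and $\phi_i(u)=\mathbb E[\phi\mid X_i=u]$. The coordinates of $X$ are independent, so $\sum_i\operatorname{Var}\phi_i\le\operatorname{Var}\phi\le C^2$. The value $n_j(u')$ is the average of $\phi_i(u)$ over $i$ and the neighbors $u$ of $u'$. Jensen's inequality gives the estimate.

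The function $k\mapsto(1-1/H)^k$ is $1$-Lipschitz for $k\ge0$ and $H\ge2$. Hence (i)–(iii) give

$$\mathbb E_{u',f}\big((1-1/H)^{\bar n_j}-z_j\big)^+\le C\sqrt\delta+C/\sqrt q .$$

For numbers in $[0,1]$ we have $(\prod a_j-\prod z_j)^+\le\sum(a_j-z_j)^+$. Moreover,

$$\prod_j(1-1/H)^{\bar n_j}\ge(1-1/H)^{H\lambda}\ge e^{-\lambda}-\frac1{H-1}.$$

Averaging over the groups outside $S$ proves (1) with error

$$\frac1{H-1}+\frac{H\ln(2/\epsilon)}{C}+HC\Big(\sqrt\delta+\frac1{\sqrt q}\Big).$$

We choose $H$ large, then $C$ large, and then $\delta$ small and $q$ large, so that this is at most $\epsilon/2$ and $J\ge1/\epsilon$.

**Step 2: $P$ slots per group.** Replace each element by $P$ copies, one for each slot of its group. Each set contains all copies of its elements. Property (a) persists. For (b), apply Step 1 to each of the $P$ copies of the ground set and average.

**Step 3: sets of constant size.** Apply Fact 3 with $\eta=\epsilon/(2L)$, and place an expander on each set $T$. Replace each element $\omega$ by the elements $(\omega,i_1,\dots,i_L)$ with $i_\ell\in[\Gamma]$, in the same slot. Replace each $T\in\mathcal F_\ell$ by one set $T_z$ for every $z\in T$. It contains the new elements for which $\omega\in T$ and the $i_\ell$th neighbor of $\omega$ is $z$. The sets $T_z$ partition the new elements over $T$, and each has size $\sigma=\Gamma^L$. So (a) persists.

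For (b), let $\tilde x_T(\omega)$ be the average of $x_{T_z}$ over the neighbors $z$ of $\omega$. Let $\bar x_T$ be the average over all $z\in T$. The values $\bar x_T$ have the same load as the values $x_{T_z}$. Averaged over the new elements that replace $\omega$, the product in (1) equals $\prod_{T\ni\omega}(1-\tilde x_T(\omega))$. By expansion, $|\tilde x_T(\omega)-\bar x_T|$ has mean at most $\eta$ on $T$. Thus replacing $\tilde x$ by $\bar x$ changes the left side of (1) by at most $L\eta=\epsilon/2$. □

The last ingredient spreads a set over many thin tracks. Choose an integer $m\ge24L^2\sigma/\epsilon^2$ such that $m/L$ and $m/(\mu L)$ are integers. Let $Q\ge2m/\epsilon$ be a multiple of $m$, and put $N=Q^{L+1}$. We call the members of $[N]$ *heights*.

For $\ell\in[L+1]$, cut the heights into $N_\ell=N/Q^\ell$ intervals of length $Q^\ell$, called *$\ell$-windows*. For $\ell\le L$, cut the sequence of $\ell$-windows into *$\ell$-blocks* of $m$ consecutive windows, and let $I_\ell=[\sigma mQ^\ell]$.

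*Lemma 3:* There are maps $\beta_\ell:[\sigma]\times[m]\times[N]\to I_\ell$ for $\ell\in[L]$, each bijective when the height is restricted to any one $\ell$-window, with the following property. Let $a_1,\dots,a_L\in[\sigma]$ and $Y\subseteq[N]$. Let $O_\ell(y)\subseteq I_\ell$ depend only on $\ell$ and the $\ell$-block of $y$. Then the number of pairs $(k,y)\in[m]\times Y$ with $\beta_\ell(a_\ell,k,y)\notin O_\ell(y)$ for all $\ell$ is at least

$$m\sum_{y\in Y}\prod_{\ell=1}^L\Big(1-\frac{|O_\ell(y)|}{|I_\ell|}\Big)-\epsilon mN. \tag{2}$$

*Proof:* Choose all the bijections independently and uniformly. For fixed $a_\ell$, $Y$ and $O_\ell$, the expected count is the first term of (2). Fact 4 with $M=LmN$ bounds the failure probability by $\exp(-\epsilon^2mN/(8L))\le e^{-3L\sigma N}$. Each $O_\ell$ is described by $(N_\ell/m)|I_\ell|=\sigma N$ bits. So there are at most $\sigma^L2^N2^{L\sigma N}\le2^{3L\sigma N}$ choices, and a union bound applies. □

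The maps $\beta_\ell$ have constant size, so exhaustive search finds them in constant time.

### B. Reduction

Given a formula, apply Lemma 1, and then apply Lemma 2 to the same formula with the resulting $P$. Each zone will have $n=|\Omega|mN$ nodes. Define $W_\ell$, for $\ell\in[L]$, by

$$\mu G\,W_\ell\,N_\ell=(1-\mu)\,n/L. \tag{3}$$

By the choice of $m$, these are positive integers, and $W_{\ell+1}=QW_\ell$. Put

$$D_0=0,\qquad D_\ell=W_1+\dots+W_\ell,\qquad Z=\lceil D_L/\epsilon\rceil,\qquad K=\mu GZ/2,$$

$$\Lambda=18Zn(N+1),\qquad w_i=\Lambda^{-i},\qquad R_i=(2N+2)w_i,\qquad B=2R_1 .$$

The auxiliary graph has $Z$ zones. Every vertex has a *radius* $\tau$. The length of an edge is the absolute difference of the radii of its ends, plus a *surcharge*. Parallel edges are allowed. Zone $i$ is built as follows.

1. **Entrance and exit.** The entrance $z_i$ has radius $R_1-R_i$, and the exit $z_i'$ has radius $\tau(z_i)+(N+1)w_i$. A *bypass* edge joins $z_i$ to $z'_i$. For $i<Z$, a *link* edge joins $z_i'$ to $z_{i+1}$. Neither edge has a surcharge.

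2. **Clusters.** For each group $g$ and height $y$ there is a cluster, all of whose vertices have radius $\tau(z_i)+yw_i$. It contains a copy of every city. The copies of $v$ and $v'$ are joined by an edge of surcharge $d(v,v')w_i/b$. Assign $p(v)$ slots of $g$ to each city $v$. For each element $\omega$ in these slots and each $k\in[m]$, create a node $(\omega,k,y)$, and join it to the copy of $v$ by a *spoke*. We say that this copy *carries* the node.

3. **Tracks of type 0.** For each group $g$, a path leads from $z_i$ to $z_i'$ through the copies of $r$ in the clusters $(g,1),\dots,(g,N)$.

4. **Tracks of type $\ell\in[L]$.** Number the elements of each $T\in\mathcal F_\ell$ from $1$ to $\sigma$. For $o\in I_\ell$, track $(T,o)$ is a path from $z_i$ to $z'_i$. It visits, in order of height, the nodes $(\omega,k,y)$ such that $\omega\in T$ has a number $a$ with $\beta_\ell(a,k,y)=o$. It has one node in each $\ell$-window. Tracks of the same type share no node.

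5. **Surcharges.** An edge of a track of type $\ell$, where $0\le\ell\le L$, has surcharge $3R_{i+D_\ell+1}$. Spokes count as edges of type $0$.

The depot is $s=t=z_1$, and $V$ consists of the $Zn$ nodes created in item 2. This is a unit instance. Its size is polynomial, since $Z$ is polynomial and the lengths have $O(Z\log\Lambda+\log b)$ bits.

Every edge of zone $i$ that changes the radius changes it by at least $w_i$. This includes the link, whose length is $(N+1)w_i-R_{i+1}$. Also, $w_i>2R_{i+1}$.

### C. Reduction Analysis

We first treat satisfiable formulas. We then describe all feasible walks and bound their profit zone by zone. We finally average over the zones.

The *last zone* of a closed walk from $s$ is the largest $j$ such that the walk visits $z_j$. Reaching $z_j$ and returning costs at least $2\tau(z_j)=B-2R_j$.

*Lemma 4:* If the formula is satisfiable, the vehicles can serve at least $(1-\epsilon)|V|$ nodes.

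*Proof:* Take the partition of Lemma 2(a). For each $j\in[Z]$, let $\mu G/2$ vehicles have last zone $j$. In zone $j$, each goes out along the type-0 track of one chosen group and returns along that of another, so that every chosen group is used. In each of its $2N$ clusters, the vehicle follows a tour of Lemma 1(a) and visits all nodes through their spokes.

The vehicle crosses each zone $i<j$ twice. If $D_{\ell-1}<j-i\le D_\ell$, both crossings use tracks of chosen sets of $\mathcal F_\ell$. If $j-i>D_L$, they use the bypass. The chosen sets of $\mathcal F_\ell$ have $(1-\mu)n/(LN_\ell)=\mu GW_\ell$ tracks in a zone, by (3). For $i\le Z-D_L$, this is exactly the number of crossings that use type $\ell$. We match crossings to tracks, and these zones are served completely. They are at least a $1-\epsilon$ fraction of all zones.

It remains to check the budget. Apart from the surcharges on tracks and spokes, the walk has length at most

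$$2\tau(z_j)+2(N+1)w_j+2Nw_j=B-2w_j .$$

It traverses at most $2Z(N+1)+2n\le6Zn$ track edges and spokes. Each has surcharge at most $3R_{j+1}$. These surcharges total at most $18ZnR_{j+1}=2w_j$. □

*Lemma 5:* Consider a closed walk from $s$ of length at most $B$, with last zone $j$.

(a) It crosses each zone $i<j$ exactly twice, once with strictly increasing and once with strictly decreasing radius. Call each crossing a *pass*, of *class* $\ell$ if $D_{\ell-1}<j-i\le D_\ell$. A pass of class $\ell$ uses only the bypass or track edges of types at least $\ell$. If $j-i>D_L$, the pass uses the bypass.

(b) A pass of class $\ell$ visits at most one node in each $\ell$-window. All but $\epsilon N_\ell$ of its nodes lie in $\ell$-blocks throughout which it follows a single track of type $\ell$.

(c) Say that the walk *touches* a city copy if it visits the copy or a node that the copy carries. If the formula is unsatisfiable, the copies touched in zone $j$ carry at most $(2N+2)n/((1+\mu)GN)$ nodes.

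*Proof:* Split the walk at its first and last visits to $z_j$ into an outward part, a middle part and a return part. Only $2R_j$ of the budget is available for the middle part, for surcharges, and for steps in the wrong radial direction in the other two parts.

A change of radius before $z_j$ has size at least $w_{j-1}>2R_j$. So the middle part stays in zone $j$, and the other two parts never step in the wrong direction. If $j>i+D_\ell$, an edge of type $\ell$ in zone $i$ has surcharge at least $3R_j$ and cannot be used. In particular, no edge of type $0$ is used before zone $j$, so no city copy is reached there. This proves (a).

For (b), windows of different types are nested. So every edge between two nodes of the pass crosses a boundary between $\ell$-windows, which gives the first claim. If the edge has type larger than $\ell$, it also crosses a boundary between $(\ell+1)$-windows. There are $N_{\ell+1}-1$ such boundaries. Hence the nodes of the pass form at most $N_{\ell+1}$ runs, each of which is a single node or a segment of one track of type $\ell$. A run has at most $2m$ nodes outside the blocks that it traverses completely. The total is at most $2mN_\ell/Q\le\epsilon N_\ell$.

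For (c), consider a maximal stay of the walk in one cluster of zone $j$. The stay is entered by an edge of length at least $w_j$. The cities that it touches form a walk $\Pi$ in the TSP metric, possibly a single city. The stay and its entering edge cost at least $w_j(1+d(\Pi)/b)$. These costs total at most $2R_j=(4N+4)w_j$. By Lemma 1(b), the touched copies have weight at most $(2N+2)P/(1+\mu)$. Each unit of weight carries $n/(GNP)$ nodes. □

From now on, the formula is unsatisfiable and a feasible solution is fixed. Let $\kappa_j\mu G/2$ be the number of vehicles with last zone $j$, with $\kappa_j=0$ for $j>Z$. Then $\sum_j\kappa_j=Z$.

Put $\psi(\Delta)=1/(LW_\ell)$ for integers $\Delta$ with $D_{\ell-1}<\Delta\le D_\ell$, so that $\sum_{\Delta=1}^{D_L}\psi(\Delta)=1$. Define

$$\lambda_0=1-\mu,\qquad \gamma_0=\frac{\mu(1+1/N)}{1+\mu},$$

and, for $i\ge1$,

$$\lambda_i=\lambda_0\sum_\Delta\psi(\Delta)\kappa_{i+\Delta},\qquad \gamma_i=\min\{1,\gamma_0\kappa_i\}.$$

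*Lemma 6:* The fraction of unserved nodes in zone $i$ is at least $(1-\gamma_i)e^{-\lambda_i}-2\epsilon-\epsilon\lambda_i$.

*Proof:* For each height $y$, let $S_y$ be the union of the slots assigned to the city copies at height $y$ that are touched by vehicles with last zone $i$. By Lemma 5(c), the average measure of $S_y$ is at most $\gamma_i$.

Let $k_\ell$ be the number of passes of class $\ell$ through zone $i$. By (3),

$$\sum_\ell k_\ell N_\ell/n=\lambda_i. \tag{4}$$

For $T\in\mathcal F_\ell$, let $O_T(y)$ be the set of indices $o$ such that some pass of class $\ell$ follows track $(T,o)$ throughout the $\ell$-block of $y$. Put $x_T(y)=|O_T(y)|/|I_\ell|$. A pass contributes at most one index per block. So the load of $x(y)$ is at most $\sum_\ell k_\ell/(mQ^\ell|\Omega|)=\lambda_i$, at every height.

Call a node $(\omega,k,y)$ *free* if $\omega\notin S_y$ and the node lies on no track $(T,o)$ with $o\in O_T(y)$. For each $\omega$, apply Lemma 3 with $Y=\{y:\omega\notin S_y\}$. If $\omega\in T\in\mathcal F_\ell$, take $O_\ell=O_T$ and let $a_\ell$ be the number of $\omega$ in $T$. If there is no such $T$, take $O_\ell=\emptyset$. Summing over $\omega$, and then using (1) at each height, the number of free nodes is at least

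$$m\sum_{y}\sum_{\omega\notin S_y}\prod_{T\ni\omega}(1-x_T(y))-\epsilon n\ \ge\ n\big((1-\gamma_i)e^{-\lambda_i}-2\epsilon\big).$$

A free node can be served only as one of the exceptional nodes in Lemma 5(b). By (4), there are at most $\epsilon\lambda_in$ of these. □

A solution might try to make $\lambda_i$ small exactly where $\gamma_i$ is large. The next lemma shows that the spread of scales in $\psi$ prevents this. Bars denote averages over $i\in[Z]$.

*Lemma 7:* $\displaystyle\frac1Z\sum_{i=1}^Z\sum_\Delta\psi(\Delta)\gamma_i\gamma_{i+\Delta}\ge\bar\gamma^2-3\epsilon$.

*Proof:* Reading $i+\Delta$ modulo $Z$ increases the left side by at most $D_L/Z\le\epsilon$. The cyclic expression equals

$$\sum_\xi|\hat\gamma(\xi)|^2\cdot\frac1L\sum_{\ell=1}^Lc_\ell(\xi),\qquad c_\ell(\xi)=\frac1{W_\ell}\sum_{\Delta=D_{\ell-1}+1}^{D_\ell}\cos(\xi\Delta).$$

Here $\xi$ ranges over the multiples of $2\pi/Z$ in $(-\pi,\pi]$. The Fourier coefficients are normalized so that $\hat\gamma(0)=\bar\gamma$ and $\sum_\xi|\hat\gamma(\xi)|^2\le1$. The term $\xi=0$ contributes $\bar\gamma^2$.

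For $\xi\ne0$, summing a geometric series gives $|c_\ell(\xi)|\le\pi/(|\xi|W_\ell)$. Let $\ell_1$ be the first index with $c_{\ell_1}(\xi)<0$, if there is one. Then $|\xi|D_{\ell_1}>\pi/2$. Since $D_{\ell_1}\le2W_{\ell_1}$, we have $|\xi|W_{\ell_1}>\pi/4$. Hence $|c_{\ell_1+k}(\xi)|\le4/Q^k$ for $k\ge1$, and $\sum_\ell c_\ell(\xi)\ge-1-4/(Q-1)\ge-2$. The nonzero frequencies thus contribute at least $-2/L\ge-2\epsilon$. □

We can now prove the main result.

*Theorem 1:* Let $\mu\in(0,1)$ be rational, and suppose that TSP has a gap larger than $1+2\mu$. Unless P = NP, no polynomial-time algorithm for the GTOP problem has a constant ratio

$$\rho>1-\frac{e^{\mu-1}}{1+\mu}.$$

This holds for unit instances in general metrics, with $K$ in the input and costs in binary.

*Proof:* Suppose that the formula is unsatisfiable. We have $\bar\lambda\le\lambda_0$ and $\bar\gamma\le\gamma_0$. Since $\kappa_j\ge\gamma_j/\gamma_0$, Lemma 7 gives

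$$\overline{\gamma\lambda}\ge\frac{\lambda_0}{\gamma_0}(\bar\gamma^2-3\epsilon).$$

By convexity, $e^{-\lambda_i}\ge e^{-\lambda_0}(1+\lambda_0-\lambda_i)$. Multiplying by $1-\gamma_i\ge0$ and averaging,

$$\begin{aligned}
\overline{(1-\gamma)e^{-\lambda}}&\ge e^{-\lambda_0}\big((1+\lambda_0)(1-\bar\gamma)-\bar\lambda+\overline{\gamma\lambda}\big)\\
&\ge e^{-\lambda_0}\Big(1-(1+\lambda_0)\bar\gamma+\frac{\lambda_0}{\gamma_0}\bar\gamma^2\Big)-\frac{3\epsilon}{\gamma_0}\\
&\ge e^{-\lambda_0}(1-\gamma_0)-\frac{3\epsilon}{\gamma_0}.
\end{aligned}$$

The last step holds because the quadratic in $\bar\gamma$ has derivative at most $\lambda_0-1<0$ on $[0,\gamma_0]$.

Now $\gamma_0\ge\mu/2$, and $1-\gamma_0\ge1/(1+\mu)-\epsilon$ because $N\ge1/\epsilon$. By Lemma 6, every solution serves at most a fraction

$$1-\frac{e^{\mu-1}}{1+\mu}+\frac{10\epsilon}{\mu} \tag{5}$$

of the nodes. Choose $\epsilon$ so that (5) is smaller than $\rho(1-\epsilon)$. By Lemma 4, an algorithm with ratio $\rho$ serves more than the fraction (5) exactly when the formula is satisfiable. It would therefore decide 3SAT. □

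*Corollary 1:* Unless P = NP, no polynomial-time algorithm for the GTOP problem in general metrics has ratio $1-1/e-3\times10^{-6}$, even on unit instances.

*Proof:* By Fact 2, we may take $\mu=1/245$. Then

$$\frac{e^\mu}{1+\mu}\ge1+\frac{\mu^2}{2(1+\mu)}=1+\frac1{120540},$$

and $1/(120540\,e)>3\times10^{-6}$. □

*Remark:* The margin below $1-1/e$ is tied to what is known for one vehicle. By [1, Theorem 1], excluding a ratio $\rho<1-1/e$ for the team also excludes the ratio $\ln(1/(1-\rho))$ for orienteering. For example, a bound of $0.6$ for the team would give a bound below $0.92$ for orienteering.

## V. A Tight Example for the Greedy Algorithm

The proof of [1, Theorem 1] gives the ratio $1-(1-\alpha/K)^K$, which tends to $1-e^{-\alpha}$. In this section we show that this expression is exact. The profits follow the classical example for greedy coverage [21]. The point is to realize them in a metric in which splicing routes gains nothing.

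### A. Instance

Fix $K\ge2$ and $\alpha\in(0,1]$, and put $M_i=(1-\alpha/K)^{i-1}$. There is a node $v_{k,i}$ for each *row* $k\in[K]$ and *layer* $i\in[K+1]$. Its profit, paid once, is $M_i-M_{i+1}=\alpha M_i/K$ for $i\le K$, and $M_{K+1}$ for $i=K+1$. Every row has profit $1$.

Each row forms a path $s,v_{k,1},\dots,v_{k,K+1}$ of unit edges. Any two nodes of a layer $i\le K$ are joined by an edge of length $K^{-i}$. Put $B=K+3$, $\theta_i=(K-1)K^{-i}$ for $i\le K$, and $\theta_{K+1}=0$. Every node of layer $i$ is joined to $t\neq s$ by an edge of length $B-i-\theta_i$.

### B. Instance Analysis

*Theorem 2:* On this instance, the greedy algorithm of [1] has a run in which every route is $\alpha$-approximate for the current marginal profits, and the total profit is exactly $1-(1-\alpha/K)^K$ times the optimum.

*Proof:* The $K$ rows are feasible and serve all nodes, so the optimum is $K$.

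Give $s$ level $0$, layer $i$ level $i$, and $t$ level $K+2$. Each edge is at least as long as its change of level. A walk that ever steps down a level thus has length at least $K+4>B$. A feasible walk that leaves for $t$ from layer $i$ spends at most $\theta_i$ inside layers. This is less than the length of an edge inside any earlier layer. So the walk serves a prefix of one row, followed by nodes of layer $i$. For $i\le K$, it can serve all of layer $i$.

Suppose that exactly the layers before $j$ have been served, where $j\le K$. A route that leaves from a layer $i$ with $j\le i\le K$ gains at most $(M_j-M_i)+\alpha M_i\le M_j$. A route that leaves from layer $K+1$ gains $M_j$, and all other routes gain nothing. The route that serves all of layer $j$ gains $\alpha M_j$, so it is a valid answer. Choosing it for $j=1,\dots,K$ gives

$$\sum_{j=1}^K\alpha M_j=K\big(1-(1-\alpha/K)^K\big).\qquad\square$$

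The theorem concerns the guarantee available from an arbitrary $\alpha$-approximate subroutine. It does not assert that the algorithms of [4] or [5] return these routes.

## VI. Conclusion

In this article we proved that, unless P = NP, team orienteering in general metrics cannot be approximated as well as maximum coverage, even for identical vehicles, one depot and unit profits. The ratio $1-1/\sqrt e\approx0.39$ of [1] for closed tours therefore cannot be raised to $1-1/e-3\times10^{-6}$. We also showed that the greedy analysis is tight for distinct endpoints and worst-case subroutines. Our reduction uses many vehicles and costs of exponentially different sizes, and it does not determine where between these two constants the true threshold lies.
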